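\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\size}{size}

\title{Two-Dimensional ReLU CNN Approximation for Korobov Functions:\\
A Short Proof with Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Fang, Shi, Xu and Zhou on approximating Korobov functions by two-dimensional (2D) ReLU convolutional neural networks (CNNs). All sparse grid basis functions of one level are pieces of a single product of sawtooth functions, and one ReLU cuts out each piece. So few products are then needed that ordinary piecewise linear interpolation suffices to compute them. The proof uses no iterated squaring network, no multiplication tree and no propagation of errors through layers. It recovers the theorem with all its constants. It also shows that, on $d\times d$ inputs, depth $d+4$ suffices for every accuracy, and that the logarithmic factor in the size bound can be dropped.
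\end{abstract}

\section{Introduction}

CNNs are a standard model for image data, and a basic question is how large they must be to approximate a given class of functions. Korobov spaces are a natural test case, since the dimension enters their approximation rates only through constants and logarithms \cite{BG}.

Zhou \cite{Zhou} proved the universality of one-dimensional (1D) CNNs. Montanelli and Du \cite{MD} approximated Korobov functions by fully connected networks (FNNs), building each sparse grid basis function from a tree of Yarotsky's multiplication networks \cite{Yar}. Mao and Zhou \cite{MZ} carried this method over to 1D CNNs, and Li and Zhang \cite{LZ} treated higher smoothness.

For 2D CNNs with small kernels and zero padding, He, Li and Xu \cite{HLX} showed how to represent shallow networks. Fang, Shi, Xu and Zhou \cite{FSXZ} then obtained the sparse grid rate for Korobov functions, with explicit width, depth and size. Their proof also gives every basis function its own deep multiplication network. It requires a convolutional version of iterated squaring, a case analysis of the range of the approximate product, error estimates along multiplication trees in rows and columns, and shift sequences that isolate single pixels.

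The present paper makes two contributions.
\begin{enumerate}
\item \textbf{A simpler proof.} We prove \cite[Theorem 1]{FSXZ} without any of these steps. The approximant is given by a closed formula with five hidden layers, and its cost is read off a table. No theorem on neural networks is used, and the standard sparse grid estimate is proved as well.
\item \textbf{Smaller networks.} The depth no longer depends on the accuracy, and the size is smaller by a logarithmic factor. The proof covers all $1\le p\le\infty$ and any padding rule.
\end{enumerate}

Several ingredients come from earlier work. Yang and Lu \cite[proof of Proposition 7]{YL} write one level of the sparse grid expansion as a product of sawtooth functions times a piecewise constant function. They compute the second factor by bit extraction outside an exceptional set. Petersen and Voigtlaender \cite{PV18} reach fixed depth for isotropic smoothness by sharing monomials among cells and localizing with an approximate ReLU cutoff. The polarization formula for products appears in Lin, Tegmark and Rolnick \cite{LTR}, and Blanchard and Bennouna \cite{BB} multiply at fixed depth by interpolating univariate functions. Our passage from FNNs to CNNs is an elementary form of ideas in \cite{HLX,PV20}. What we add is the cutoff \eqref{eq:gate}, which causes no error even at cell boundaries, and the count \eqref{eq:count3}, which shows that it makes deep multiplication unnecessary.

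Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the results and compares them with known bounds. Section \ref{sec:proof} derives the theorem from two propositions and two lemmas, and Section \ref{sec:conclu} concludes. The four auxiliary statements are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\mathbb{N}=\{1,2,\ldots\}$, $\mathbb{Z}_+=\mathbb{N}\cup\{0\}$, $a:b=\{a,\ldots,b\}$ and $\sigma(t)=\max\{t,0\}$. Throughout, $d\ge3$ and $D=d^2\ge9$. A matrix $X\in\Omega=[0,1]^{d\times d}$ is identified with the vector $\bm{x}=\vect(X)\in[0,1]^D$ of its entries. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $|\bm{l}|=l_1+\cdots+l_D$.

\subsection{2D ReLU CNNs}
We use the architecture of \cite{FSXZ}. A layer with kernel size $2k+1$ maps channels $Y_1,\ldots,Y_c\in\mathbb{R}^{d\times d}$ to channels $Y'_1,\ldots,Y'_{c'}\in\mathbb{R}^{d\times d}$ by
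\begin{equation}\label{eq:layer}
[Y'_{q'}]_{\bm{z}}=\sigma\bigg(b_{q'}+\sum_{q=1}^{c}\ \sum_{\bm{s}\in(-k:k)^2}[K_{q',q}]_{\bm{s}}\,[Y_q]_{\bm{z}+\bm{s}}\bigg),\qquad \bm{z}\in(1:d)^2.
\end{equation}
Entries outside $(1:d)^2$ are read as zero. The matrices $K_{q',q}$ are the \emph{kernel blocks}. Let $\bm{h}^L(X)$ be the result of applying $L$ layers to the single channel $X$. A CNN of depth $L$ is a function
\[
h(X)=\beta+\bm{\alpha}\cdot\vect(\bm{h}^L(X)).
\]
Its width $W$ is the largest number of channels in a layer, and $\mathcal{H}^{W,L}_{2k+1}(\mathbb{R}^{d\times d})$ is the class of such functions.

In \cite{FSXZ}, $\size(h)$ counts the parameters that may be nonzero, so blocks that vanish by construction are left out (see Lemma 4 there). We count conservatively: all $(2k+1)^2$ entries of each remaining block, all biases, $\beta$, and all entries of $\bm{\alpha}$.

An FNN consists of hidden layers of neurons $\sigma(\bm{w}\cdot\bm{y}+b)$, where $\bm{y}$ is the preceding layer, followed by an affine output. Its \emph{connections} are the nonzero entries of the vectors $\bm{w}$.

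\subsection{Korobov Spaces}
The space $X^{2,p}(\Omega)$ consists of the functions $f$ with zero trace on $\partial\Omega$ whose weak derivatives $\partial^{\bm{\gamma}}f$, $\bm{\gamma}\in(0:2)^D$, lie in $L^p(\Omega)$. Its norm is the $\ell^p$ norm of the numbers $\|\partial^{\bm{\gamma}}f\|_p$. We only use that this norm dominates $\|\partial^{\bm{2}}f\|_p$, where $\partial^{\bm{2}}=\partial_1^2\cdots\partial_D^2$.

For $l\in\mathbb{N}$, let $I_l$ be the set of odd numbers in $1:(2^l-1)$. The hat functions and the sawtooth function of level $l$ are
\[
\phi_{l,i}(x)=\sigma\big(1-|2^lx-i|\big)\quad(i\in I_l),\qquad g_l=\sum_{i\in I_l}\phi_{l,i}.
\]
At each point at most one hat of level $l$ is nonzero, so $0\le g_l\le1$. For $\bm{l}\in\mathbb{N}^D$ and $\bm{i}\in I_{\bm{l}}=I_{l_1}\times\cdots\times I_{l_D}$, put
\[
\phi_{\bm{l},\bm{i}}(\bm{x})=\prod_{j=1}^D\phi_{l_j,i_j}(x_j),\qquad
v_{\bm{l},\bm{i}}=(-1)^D\,2^{-|\bm{l}|-D}\int_\Omega\phi_{\bm{l},\bm{i}}\,\partial^{\bm{2}}f .
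\]
The sparse grid approximant of order $n\in\mathbb{Z}_+$ is
\[
f_n=\sum_{\bm{l}\in\Lambda_n}\sum_{\bm{i}\in I_{\bm{l}}}v_{\bm{l},\bm{i}}\,\phi_{\bm{l},\bm{i}},
\qquad \Lambda_n=\{\bm{l}\in\mathbb{N}^D:|\bm{l}|\le n+D-1\}.
\]
In particular $f_0=0$. Estimates of the following kind are classical \cite{BG}. Appendix \ref{app:grid} gives a proof.

\begin{lemma}\label{lem:grid}
If $1\le p\le\infty$, $f\in X^{2,p}(\Omega)$ and $\|\partial^{\bm{2}}f\|_p\le1$, then
\[
|v_{\bm{l},\bm{i}}|\le2^{-|\bm{l}|-D}\qquad\text{and}\qquad
\|f-f_n\|_p\le6^{-D}\,4^{-n}\binom{n+D-1}{D-1}\quad(n\in\mathbb{Z}_+).
\]
\end{lemma}

\section{Main Results}\label{sec:main}

For $p\ge2$ and large $N$, the following statement with architecture (b) is \cite[Theorem 1]{FSXZ}.

\begin{theorem}\label{thm:main}
Fix integers $k\ge1$, $d\ge3$, $N\ge2$ and an exponent $1\le p\le\infty$. For every $f$ in the unit ball of $X^{2,p}(\Omega)$ there is a function $h$ on $\Omega$ with
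\begin{equation}\label{eq:main}
\|f-h\|_p\le\frac{4}{2^{d^2}}\,\frac{(\log_2N)^{3(d^2-1)}}{N^2}
\end{equation}
that is realized in $\mathcal{H}^{W,L}_{2k+1}(\mathbb{R}^{d\times d})$ in each of the following two ways:
\begin{itemize}
\item[(a)] $W\le2N$, $L=d+4$ and $\size(h)\le5(2k+1)^2d^2N$;
\item[(b)] $W=2Nd^2$, $L=2(2\lceil\log_2N\rceil+3)\lceil\log_2d\rceil+6d$ and $\size(h)\le24(2k+1)^2d^5N\log_2N$.
\end{itemize}
The kernels and biases do not depend on $f$, and the output weights are continuous linear functionals of $f$.
\end{theorem}

\begin{remark}[Padding]
No value used by our network comes from outside the grid $(1:d)^2$; see Appendix \ref{app:cnn}. The theorem therefore also holds with periodic padding, a case left open in \cite[Section 5]{FSXZ}.
\end{remark}

\begin{remark}[Depth]
For fixed $k$, depth of order $d$ is necessary. If $2kL<d-1$, no entry of $\bm{h}^L(X)$ depends on both corners $x_1=[X]_{1,1}$ and $x_D=[X]_{d,d}$. Then $\partial_1\partial_Dh=0$ in the sense of distributions. This property passes to $L^p$ limits and fails for the Korobov function $\prod_jx_j(1-x_j)$.
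\end{remark}

Given $\epsilon>0$, take $N=\lceil\epsilon^{-1/2}|\log_2\epsilon|^{3(d^2-1)/2}\rceil$. For small $\epsilon$ we have $\log_2N\le|\log_2\epsilon|$, so the right side of \eqref{eq:main} is at most $\epsilon$. This gives the following consequence.

\begin{corollary}\label{cor:main}
For small $\epsilon>0$, every $f$ in the unit ball of $X^{2,p}(\Omega)$ is within $L^p$ distance $\epsilon$ of a CNN of depth $d+4$ and size $\mathcal{O}\big(\epsilon^{-1/2}|\log_2\epsilon|^{3(d^2-1)/2}\big)$.
\end{corollary}

The networks of \cite{FSXZ} and of Montanelli and Du \cite{MD} have depth of order $|\log_2\epsilon|$, and their size bounds carry one more factor $|\log_2\epsilon|$. One could shorten \cite{FSXZ} by converting the FNN of \cite{MD} into a CNN. That route still needs the squaring network, the multiplication tree and their error analysis.

Blanchard and Bennouna \cite{BB} obtain depth independent of $\epsilon$ in two ways. With ReLU they use $\epsilon^{-1}$ neurons up to logarithms, and with a $C^2$ activation they reach the order in Corollary \ref{cor:main}. They also show, for $p=\infty$, that continuous weight selection requires at least $c\,\epsilon^{-1/2}|\log_2\epsilon|^{(d^2-1)/2}$ parameters. Thus Corollary \ref{cor:main} is optimal in that model up to logarithms. Without the continuity requirement, deep FNNs achieve faster rates through more elaborate constructions \cite{YL,YF}.

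\section{Proofs of Main Results}\label{sec:proof}

We shall choose $n$ so that $f_n$ has at most $N$ terms. These terms belong to only $\mathcal{O}((\log_2N)^D)$ levels, and we compute one product per level. We can therefore afford the following crude product network, constructed in Appendix \ref{app:prod}.

\begin{proposition}\label{pro:prod}
For $0<\delta\le1$ there is a function
\[
Q(\bm{t})=\sigma\bigg(c_0+\sum_{r=1}^Mc_r\,\sigma(\bm{a}_r\cdot\bm{t}+b_r)\bigg),\qquad M\le8^D\delta^{-1/2},
\]
such that $0\le t_1\cdots t_D-Q(\bm{t})\le\delta$ for all $\bm{t}\in[0,1]^D$.
\end{proposition}

Each basis function now costs one more neuron. Put $P_{\bm{l}}(\bm{x})=Q\big(g_{l_1}(x_1),\ldots,g_{l_D}(x_D)\big)$ and
\begin{equation}\label{eq:gate}
\psi_{\bm{l},\bm{i}}(\bm{x})=\sigma\bigg(P_{\bm{l}}(\bm{x})-\sum_{j=1}^D\big(g_{l_j}(x_j)-\phi_{l_j,i_j}(x_j)\big)\bigg).
\end{equation}
The subtracted sum vanishes where $\phi_{\bm{l},\bm{i}}>0$ and is at least $P_{\bm{l}}$ elsewhere. This is checked in Appendix \ref{app:gate} and yields the next statement.

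\begin{proposition}\label{pro:gate}
For all $\bm{l}\in\mathbb{N}^D$ and $\bm{x}\in\Omega$, we have
$\sum_{\bm{i}\in I_{\bm{l}}}|\phi_{\bm{l},\bm{i}}(\bm{x})-\psi_{\bm{l},\bm{i}}(\bm{x})|\le\delta$.
\end{proposition}

Convolutions are needed only to bring the entries of $X$ to a common position, as shown in Appendix \ref{app:cnn}.

\begin{lemma}\label{lem:cnn}
Consider an FNN with $J$ hidden layers, width $w$, $E$ connections and $U$ neurons, of which $U_J$ are in the last hidden layer. On $\Omega$ it equals a CNN of depth $d-1+J$, width $\max\{w,D\}$ and size at most
\[
(2k+1)^2(E+d^3)+(U+d^3)+(DU_J+1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Parameters.} Put $\lambda=\log_2N\ge1$ and $\delta=\lambda^{3(D-1)}/N^2$, so that the right side of \eqref{eq:main} is $4\cdot2^{-D}\delta$. Lemma \ref{lem:grid} with $n=0$ gives $\|f\|_p\le6^{-D}$. If $\delta\ge1/4$, the zero network of width one and depth $d+4$ therefore satisfies \eqref{eq:main} and (a), and only the last step below is needed.

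Suppose $\delta<1/4$. Then $N>2\lambda^{3(D-1)/2}\ge2\lambda^{12}$, so $\lambda-1-12\log_2\lambda>0$. This convex function of $\lambda$ is nonpositive at $1$ and at $64$, hence $\lambda>64$. Define $n\in\mathbb{N}$ by
\[
2^n\le N\lambda^{1-D}<2^{n+1}.
\]
Since $N2^{-n}\ge64^{D-1}$, which exceeds $2^D$, $6D$ and $d^3$, we have
\begin{equation}\label{eq:count1}
n+D\le\lambda,\qquad 6D2^n\le N,\qquad d^3\le N.
\end{equation}
The number of basis functions and the number of inner neurons in all the products then satisfy
\begin{align}
\sum_{\bm{l}\in\Lambda_n}\#I_{\bm{l}}&=\sum_{m=0}^{n-1}2^m\binom{m+D-1}{D-1}\le2^n\lambda^{D-1}\le N,\label{eq:count2}\\
M\cdot\#\Lambda_n&=M\binom{n+D-1}{D}\le\frac{8^DN}{\lambda^{3(D-1)/2}}\cdot\frac{\lambda^D}{D!}\le\frac{8^3N}{D!}\le N.\label{eq:count3}
\end{align}
In \eqref{eq:count3} we used $\lambda^{(D-3)/2}\ge8^{D-3}$ and $D\ge9$.

\medskip\noindent\emph{Error.} Define
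\[
h=\sum_{\bm{l}\in\Lambda_n}\sum_{\bm{i}\in I_{\bm{l}}}v_{\bm{l},\bm{i}}\,\psi_{\bm{l},\bm{i}}.
\]
Lemma \ref{lem:grid}, the choice of $n$ and Proposition \ref{pro:gate} give
\[
\|f-f_n\|_p\le6^{-D}4^{-n}\lambda^{D-1}\le4\cdot6^{-D}\delta,\qquad
\|f_n-h\|_\infty\le\delta\sum_{\bm{l}\in\mathbb{N}^D}2^{-|\bm{l}|-D}=2^{-D}\delta.
\]
As $\Omega$ has measure one, adding these bounds proves \eqref{eq:main}.

\medskip\noindent\emph{Architecture (a).} Every $\bm{l}\in\Lambda_n$ has all entries at most $n$. Thus $h$ is the output of the following FNN, where $j\in1:D$, $l\in1:n$, $i\in I_l$, $\bm{l}\in\Lambda_n$ and $\bm{i}\in I_{\bm{l}}$.
\begin{center}
\begin{tabular}{clcc}
\toprule
Layer & Values & Neurons & Connections\\
\midrule
1 & $\sigma(x_j-m2^{-n})$ for $m\in0:2^n$ & $\le N$ & $\le N$\\
2 & $\phi_{l,i}(x_j)$ and $g_l(x_j)$ & $\le N$ & $\le N$\\
3 & copy of layer 2; inner neurons of each $P_{\bm{l}}$ & $\le2N$ & $\le(D+1)N$\\
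4 & copy of layer 2; $P_{\bm{l}}(\bm{x})$ & $\le2N$ & $\le2N$\\
5 & $\psi_{\bm{l},\bm{i}}(\bm{x})$ & $\le N$ & $\le(2D+1)N$\\
\bottomrule
\end{tabular}
\end{center}
To obtain layer 2, use
\[
\phi_{l,i}(x)=2^l\Big(\sigma\big(x-(i-1)2^{-l}\big)-2\sigma\big(x-i2^{-l}\big)+\sigma\big(x-(i+1)2^{-l}\big)\Big).
\]
There are fewer than $D2^n$ hats. Each needs three connections and contributes at most three to its sawtooth, so \eqref{eq:count1} gives the first two rows. The values in layer 2 are nonnegative, so $\sigma$ changes neither them nor their copies. Rows 3 and 4 follow from \eqref{eq:count3}, since an inner neuron has $D$ inputs and feeds a single $P_{\bm{l}}$. Row 5 follows from \eqref{eq:gate} and \eqref{eq:count2}.

Apply Lemma \ref{lem:cnn} with $J=5$, $E\le(3D+6)N$, $U\le7N$ and $U_5\le N$. We get a CNN of depth $d+4$, width at most $2N$ and size at most
\[
(2k+1)^2(3D+7)N+(D+9)N\le5(2k+1)^2DN.
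\]
Only its output weights $v_{\bm{l},\bm{i}}$ depend on $f$.

\medskip\noindent\emph{Architecture (b).} The depth $L$ in (b) satisfies $d+4<L\le2(2\lambda+5)d+6d\le20d\lambda$. Put $L-d-4$ one-channel layers with identity kernel and zero bias in front of the network in (a). They preserve $X$, whose entries are nonnegative. Add unconnected channels to the first layer until it has $2Nd^2$ of them. The size grows by at most $((2k+1)^2+1)L+2Nd^2$, so it is at most
\[
(2k+1)^2(6d^2N+40d\lambda)\le24(2k+1)^2d^5N\lambda.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclu}
The sparse grid rate for 2D ReLU CNNs follows from one shallow product per level and one neuron per basis function. The spatial structure costs $d-1$ layers of shifts and plays no further role. The exponent $3(d^2-1)$ in \eqref{eq:main} is inherited from sparse grid interpolation, and the remaining logarithmic gap to the lower bound of \cite{BB} is not addressed here.

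\appendix

\section{Basic CNN Construction}\label{app:cnn}
\begin{proof}[Proof of Lemma \ref{lem:cnn}]
As in \cite{FSXZ}, let $S^{\bm{s}}$ be the block with entry $1$ at $\bm{s}$ and zeros elsewhere. In \eqref{eq:layer} it moves the value at position $\bm{z}+\bm{s}$ to position $\bm{z}$.

The first $d-1$ layers have zero biases and one channel for each $(a,b)\in(1:d)^2$. For this channel put $\bm{z}_r=(\max\{a-r,1\},\max\{b-r,1\})$, so that $\bm{z}_{r-1}-\bm{z}_r\in\{0,1\}^2$. Layer $r$ applies $S^{\bm{z}_{r-1}-\bm{z}_r}$ to the same channel of layer $r-1$, or to $X$ if $r=1$. Since $[X]_{a,b}\ge0$, the channel then holds $[X]_{a,b}$ at $\bm{z}_r$. After $d-1$ layers, the channels hold the whole vector $\bm{x}$ at position $(1,1)$. This uses fewer than $d^3$ blocks and fewer than $d^3$ biases.

Now give each neuron of the FNN a channel with the same bias, and each connection of weight $\omega$ the block $\omega S^{(0,0)}$. At position $(1,1)$, these $J$ layers compute the hidden layers of the FNN. Let $\bm{\alpha}$ carry the output weights at that position and vanish elsewhere, and let $\beta$ be the output bias. Together, $\bm{\alpha}$ and $\beta$ have $DU_J+1$ entries.
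\end{proof}

\section{Proof of Proposition \ref{pro:prod}}\label{app:prod}
\begin{proof}
With $u(y)=y^D/D!$, the polarization formula reads
\begin{equation}\label{eq:pol}
t_1\cdots t_D=2^{-D}\sum_{\bm{\eta}\in\{-1,1\}^D}\eta_1\cdots\eta_D\,u(\bm{\eta}\cdot\bm{t}).
\end{equation}
Indeed, the sum over $\eta_j$ cancels every monomial that omits $t_j$. The only remaining monomial is $t_1\cdots t_D$, whose coefficient in $u(\bm{\eta}\cdot\bm{t})$ is $\eta_1\cdots\eta_D$.

Let $\tilde{u}$ be the piecewise linear interpolant of $u$ on $m=\lceil3^D\delta^{-1/2}\rceil\le4^D\delta^{-1/2}$ equal subintervals of $[-D,D]$. On $[-D,D]$, it is a constant plus a linear combination of the $m$ functions $\sigma(y-y_r)$, where $y_r$ runs over the left endpoints. There we also have $|u''|\le D^{D-2}/(D-2)!\le e^D$. Using $D^2\le3^D$ and $e<3$, we obtain
\[
|u-\tilde{u}|\le\frac18\Big(\frac{2D}{m}\Big)^2e^D\le\frac{\delta}{2}.
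\]
Replace $u$ by $\tilde{u}$ on the right of \eqref{eq:pol} and subtract $\delta/2$. The resulting function $R$ uses $M=2^Dm\le8^D\delta^{-1/2}$ neurons and satisfies $0\le t_1\cdots t_D-R(\bm{t})\le\delta$ on $[0,1]^D$. Since $t_1\cdots t_D\ge0$, the same inequalities hold for $Q=\sigma(R)$.
\end{proof}

\section{Proof of Proposition \ref{pro:gate}}\label{app:gate}
\begin{proof}
Put $t_j=g_{l_j}(x_j)\in[0,1]$. Every term $t_j-\phi_{l_j,i_j}(x_j)$ of the sum in \eqref{eq:gate} is nonnegative.

If $\phi_{\bm{l},\bm{i}}(\bm{x})=0$, then $\phi_{l_j,i_j}(x_j)=0$ for some $j$. The sum is then at least $t_j\ge t_1\cdots t_D\ge Q(\bm{t})$, so $\psi_{\bm{l},\bm{i}}(\bm{x})=0$.

If $\phi_{\bm{l},\bm{i}}(\bm{x})>0$, which happens for at most one $\bm{i}$, then $\phi_{l_j,i_j}(x_j)=t_j$ for all $j$. The sum vanishes, and $\psi_{\bm{l},\bm{i}}(\bm{x})=Q(\bm{t})$ is within $\delta$ of $t_1\cdots t_D=\phi_{\bm{l},\bm{i}}(\bm{x})$.
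\end{proof}

\section{Technical Lemma}\label{app:grid}
\begin{proof}[Proof of Lemma \ref{lem:grid}]
The bound on $v_{\bm{l},\bm{i}}$ follows from $0\le\phi_{\bm{l},\bm{i}}\le1$ and $\|\partial^{\bm{2}}f\|_1\le1$.

Let $G(x,y)=\min\{x,y\}-xy$ be the Dirichlet Green function of $-\mathrm{d}^2/\mathrm{d}x^2$ on $[0,1]$, and let $T_j$ denote integration against $G$ in the $j$th variable. On almost every line in direction $j$, the function $f$ lies in $W^{2,p}(0,1)$ and vanishes at both ends. Hence $f=-T_j\partial_j^2f$. Since $T_j$ commutes with weak derivatives in the other variables, applying this for $j=1,\ldots,D$ gives
\[
f=(-1)^D\,T_1\cdots T_D\,\partial^{\bm{2}}f.
\]
The constant $1$ and the functions $2^{-(l+1)/2}\phi_{l,i}'$ form the orthonormal Haar basis of $L^2(0,1)$. Parseval's identity for the indicators of $[0,x]$ and $[0,y]$ yields the classical L\'evy--Ciesielski expansion $G(x,y)=\sum_{l\ge1}\sum_{i\in I_l}2^{-l-1}\phi_{l,i}(x)\phi_{l,i}(y)$. So the kernel of $T_1\cdots T_D$ is the uniformly convergent sum over $\bm{l}\in\mathbb{N}^D$ of
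\[
G_{\bm{l}}(\bm{x},\bm{y})=2^{-|\bm{l}|-D}\sum_{\bm{i}\in I_{\bm{l}}}\phi_{\bm{l},\bm{i}}(\bm{x})\phi_{\bm{l},\bm{i}}(\bm{y}),
\]
and therefore $f=\sum_{\bm{l}}\sum_{\bm{i}}v_{\bm{l},\bm{i}}\phi_{\bm{l},\bm{i}}$.

The kernel $G_{\bm{l}}$ is symmetric and nonnegative. From $\int_\Omega\phi_{\bm{l},\bm{i}}=2^{-|\bm{l}|}$ and $\sum_{\bm{i}}\phi_{\bm{l},\bm{i}}\le1$ we get $\int_\Omega G_{\bm{l}}(\bm{x},\bm{y})\,\mathrm{d}\bm{y}\le2^{-D}4^{-|\bm{l}|}$. By Schur's test, this number bounds the norm of the integral operator with kernel $G_{\bm{l}}$ on every $L^p(\Omega)$.

Finally, each $\bm{l}\notin\Lambda_n$ can be written as $\bm{a}+\bm{b}$ with $\bm{a}\in\mathbb{N}^D$, $|\bm{a}|=n+D$ and $\bm{b}\in\mathbb{Z}_+^D$. There are $\binom{n+D-1}{D-1}$ such $\bm{a}$, and $\sum_{\bm{b}}4^{-|\bm{b}|}=(4/3)^D$. Hence
\[
\|f-f_n\|_p\le2^{-D}\sum_{\bm{l}\notin\Lambda_n}4^{-|\bm{l}|}
\le2^{-D}\binom{n+D-1}{D-1}4^{-n-D}\Big(\frac43\Big)^D,
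\]
which is the stated bound.
\end{proof}

\end{document}
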